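# Gradient Descent Unbalances Features: Wide ReLU Students with Many Orthonormal Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ ReLU student neurons with unit output weights, trained by population gradient descent to fit $k$ orthonormal ReLU teachers on Gaussian inputs. Earlier analyses, for one teacher or under a weak recovery assumption, find that the student neurons end with comparable lengths. This suggests an implicit bias toward minimum $\ell_2$ norm. We show that from random initialization recovery still succeeds, but balance fails by a polynomial factor.

We take $k$ large, input dimension $k$, Gaussian initialization at any scale between $k^{-\log k}$ and $1$ times the balanced scale, and small decaying step sizes. With probability tending to one as $m\to\infty$, gradient descent converges to a global minimizer whose squared norm is $k^{1+o(1)}$ times the smallest possible. A fraction $k^{-1-o(1)}$ of the neurons find their teachers early, become $k^{1-o(1)}$ times longer than average, and remain so in the limit. For small constant step sizes, the same norm estimates hold at any prescribed late time. The required width is not quantified.

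## 1 Introduction

A standard model of feature learning fits the target $f^\star(x)=\sum_{l=1}^k\phi(v_l\cdot x)$, where $\phi$ is the ReLU and the $v_l$ are orthonormal, by running gradient descent (GD) on

$$L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^m\phi(w_i\cdot x)-f^\star(x)\Big)^2. \tag{1}$$

When $m>k$, a teacher can be divided among several students in any proportions, so there are many global minimizers. Each has $\sum_i|w_i|=k$, and hence $\sum_i|w_i|^2\ge k^2/m$. The *balanced* solutions, whose neurons all have length about $k/m$, attain this bound up to a factor $1+O(k/m)$.

Xu and Du (2023) proved global convergence for $k=1$, with neurons of comparable lengths. Zhu, Liu and Cevher (2025) treated $m,k=O(1)$ under *weak recovery*: each student starts with constant correlation to one teacher and nearly none to the others. They obtain $|w_i|=\Theta(k/m)$ and interpret this as a bias toward the minimum balanced $\ell_2$ norm. A high-dimensional Gaussian initialization does not satisfy weak recovery, and they leave its removal open. We therefore ask:

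**From random initialization, does gradient descent recover many teachers, and is the solution still balanced?**

For wide students and many teachers, the answers are yes and no, respectively.

**Theorem 1** (Recovery without balance: informal). *Let $d=k$ be large. Use Gaussian initialization with neuron lengths about $sk/m$, where $k^{-\log k}\le s\le1$, and small decaying step sizes. With probability tending to one as $m\to\infty$, GD converges to a point with $L=0$ and*

$$\sum_{i=1}^m|w_i|^2=k^{1+o(1)}\cdot\frac{k^2}{m}.$$

The imbalance is created by training. Almost all neurons first reach the balanced length, at which point the student matches the low-degree part of the target. They then need time of order $k/\log k$ to select a teacher. A neuron that arrives early lengthens at a constant rate while the others wait. The main work is to show that this advantage is never lost.

**Technical challenges.**

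- The long neurons come from the Gaussian tails. We must follow a polynomially small fraction of the population through a plateau of length $k/\log k$, while the low-degree modes relax on the time scale $1/k$.
- After the plateau, neurons may point along $-v_l$, shrink to the nonsmooth point $0$, or re-emerge from it. We avoid following them. An exact identity ties the growth of a neuron located at a teacher to the squared norm of the whole network. This keeps the early neurons long, and they in turn force the loss to zero.
- A mean-field limit covers only bounded times, so a finite network could rebalance later. We exclude this with a local convergence theorem whose hypotheses do not depend on $m$ and which allows vanishing neurons.

## 2 Related work

**Dynamics in the teacher-student setting.** Safran and Shamir (2018) showed that (1) has spurious local minima, and observed that extra width helps GD avoid them. Zhou, Ge and Jin (2021) proved local convergence for a related over-parameterized model. We borrow two of their ideas: testing the residual against Hermite polynomials, and splitting off a nonnegative part of it. For (1) with several teachers and random initialization, the closest rigorous result we know is that of Li, Li, Wu and Wang (2026), for $m=k=2$. Zhou, Barbier and Goldt (2026) use statistical physics to study $m=k$ proportional to $d$ under a global norm constraint. They predict that low degrees are learned first and that ReLU neurons anti-align transiently. In their setting the neuron lengths stay concentrated.

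**Mean-field limits.** The global optimality theorems of Chizat and Bach (2018) and Wojtowytsch (2020) assume that the flow, or its potential, converges. We need no such assumption. Li, Ma and Zhang (2020) obtain small loss at polynomial width for orthonormal absolute-value teachers, using truncated GD and a 2-homogeneous student. Our Phase 2 follows their view of the dynamics as a symmetric tensor power iteration won by unusually large initial coordinates. Ren, Nichani, Wu and Lee (2025) analyze a similar selection. In 2-homogeneous models, every division of a teacher among its copies has the same squared norm, so such selection does not conflict with norm minimization. In (1) it does.

**Implicit bias.** Small initialization leads to minimum-norm interpolation on orthogonal inputs (Boursier, Pillaud-Vivien and Flammarion, 2022). Exact norm minimization can fail on suitably chosen datasets (Vardi and Shamir, 2021; Chistikov, Englert and Lazić, 2023). Wang (2026) makes one duplicate neuron take over a teacher by giving it different layer scales. Here the inputs are isotropic, the neurons are identically distributed, and the gap to the minimum norm is polynomial, with matching exponents.

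## 3 Notations, problem setting, and assumptions

### 3.1 Notations

We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$, and display other dependencies as subscripts. The symbol $o(\cdot)$ refers to $k\to\infty$. Dots denote time derivatives.

We rescale the neurons as $\omega_i=(m/k)w_i$, so that the balanced length is $1$. The symbols $\mathbb E,\mathbb P$ refer to the distribution of neurons, which may be empirical or continuous. Inside $\mathbb E$, primed quantities belong to the neuron being averaged. With $u=k^{-1/2}(1,\dots,1)$, a neuron $\omega\ne0$ has coordinates

$$r=|\omega|,\quad y=\omega/r=\xi u+z\ \ (z\perp u),\quad q=|z|,\quad n=z/q,\quad X=r\xi,\quad Z=rq.$$

A law is *symmetric* if it is invariant under coordinate permutations. We put $\ell=L/k$ and $N=\mathbb Er^2$. For a finite network, $N=(m/k^2)\sum_i|w_i|^2$.

### 3.2 Closed form expressions

We take the teachers to be the coordinate vectors $e_l$ of $\mathbb R^k$. Define the residual and its potential by

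$$R(x)=k\,\mathbb E\,\phi(\omega\cdot x)-f^\star(x),\qquad F(w)=\mathbb E_x[R(x)\phi(w\cdot x)].$$

The function $F$ is 1-homogeneous and $|\nabla F|\le\sqrt L$. We set $\nabla F(0)=0$. GD with step sizes $\eta_T=kh_T/m$ reads

$$\omega_i(T+1)=\omega_i(T)-h_T\nabla F_T(\omega_i(T)),\qquad \tau_T:=\sum_{T'<T}h_{T'}. \tag{2}$$

Expanding one factor of $R$ in $\mathbb E_xR^2$ gives

$$2\ell=\mathbb E[rF(y)]-\frac1k\sum_lF(e_l). \tag{3}$$

The arc-cosine kernel (Cho and Saul, 2009) is

$$K(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{2\pi}=\sum_{\nu\ge0}b_\nu\rho^\nu=\frac1{2\pi}+\frac\rho4+\frac{\rho^2}{4\pi}+H(\rho).$$

The series $H$ contains the even orders $\nu\ge4$, with $b_\nu\asymp\nu^{-5/2}$, and

$$H'(\rho)=\frac{\arcsin\rho-\rho}{2\pi}=\frac{\rho^3}{12\pi}+O(|\rho|^5).$$

The formula for $K$ shows that $\nabla F$ is Lipschitz on the sphere, with constant $O(k(1+\mathbb Er))$. With $\Delta_\nu=k\mathbb E[ry^{\otimes\nu}]-\sum_le_l^{\otimes\nu}$,

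$$2k\ell=\sum_\nu b_\nu|\Delta_\nu|^2,\qquad F(y)=\sum_\nu b_\nu\langle\Delta_\nu,y^{\otimes\nu}\rangle. \tag{4}$$

For a symmetric law, the matrix $k\mathbb E[ryy^\top]$ has eigenvalue $\lambda=k\mathbb E[r\xi^2]$ on $u$ and a single eigenvalue $\lambda_\perp$ on $u^\perp$. Put $A=b_0\Delta_0$ and $a=(k\mathbb EX-\sqrt k)/4$. Then

$$F(y)=A+a\xi+b_2\big[\lambda_\perp-1+(\lambda-\lambda_\perp)\xi^2\big]+k\mathbb E[r'H(y\cdot y')]-\sum_lH(y_l). \tag{5}$$

Equation (4) and Cauchy–Schwarz give

$$\begin{gathered}|\mathbb Er-1|+|\mathbb EX-k^{-1/2}|\lesssim\sqrt{\ell/k},\qquad \lambda_\perp-1=\frac{\Delta_0+1-\lambda}{k-1}=O(\sqrt{\ell/k}),\\ 1-C\sqrt\ell\le k(\mathbb EX)^2/\mathbb Er\le\lambda\le1+C\sqrt{k\ell}.\end{gathered} \tag{6}$$

### 3.3 Assumptions

**Assumption 1** (Orthonormal teachers). *We have $d=k$, and $v_1,\dots,v_k$ are orthonormal.*

**Remark:** This is the setting of Safran and Shamir (2018). Rotation invariance permits the choice $v_l=e_l$.

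**Assumption 2** (Random initialization). *The $\omega_i(0)$ are i.i.d. $\mathcal N(0,s^2I_k/k)$, where $s\in[k^{-\log k},1]$ does not depend on $m$.*

**Remark:** The original weights have standard deviation $\sigma=s\sqrt k/m$. We assume nothing about alignment or about the number of students near each teacher.

## 4 Main results

### 4.1 Main theorem

Call $W$ *$\epsilon$-unbalanced* if

$$k^{1-\epsilon}\le\frac{\sum_i|w_i|^2}{k^2/m}\le k^{1+\epsilon}\qquad\text{and}\qquad\#\Big\{i:|w_i|\ge k^{1-\epsilon}\,\frac km\Big\}\ge k^{-1-\epsilon}m.$$

**Theorem 2.** *For every $\epsilon>0$ there is $k_0$ such that the following hold for $k\ge k_0$ under Assumptions 1 and 2.*

*(a) There is $h_*=h_*(k,s,\epsilon)>0$ with this property. Fix positive steps with $\sum_Th_T=\infty$ and $h_T\le h_*(1+\tau_T)^{-6}$. With probability tending to one as $m\to\infty$, the iterates $W(T)$ converge to an $\epsilon$-unbalanced point with $L=0$.*

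*(b) Fix $\tau\ge k$ and a constant step $h$ that is sufficiently small in terms of $k,s,\epsilon,\tau$. With probability tending to one as $m\to\infty$, the iterate $W(\lceil\tau/h\rceil)$ is $\epsilon$-unbalanced and has $L\le k^{2+\epsilon}/\tau$.*

**Remark:** Part (a) covers $h_T=h/(1+hT)$ for small $h$. Its limit $T\to\infty$ is taken at fixed finite width, and every limiting neuron is a nonnegative multiple of a teacher. The theorem does not overlap with that of Zhu et al. (2025), which assumes weak recovery, bounded $m,k$, and a much smaller $\sigma$. It shows that balance is not a general implicit bias of GD on (1).

### 4.2 Summary of the phases

The first three phases concern infinite width and vanishing step size. A *symmetric flow* is a random path with symmetric law such that

$$\omega(0)\sim\mathcal N(0,s^2I_k/k),\qquad \dot\omega=-\nabla F_t(\omega)\ \text{ for a.e. }t.$$

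Here $F_t$ is the potential of the law of $\omega(t)$, and the path is Lipschitz on bounded intervals with a deterministic constant. We do not assume uniqueness: our estimates hold for every symmetric flow. The chain rule gives

$$\dot\ell=-D,\qquad D:=\mathbb E|\dot\omega|^2.$$

| Phase | Time | Outcome |
|---|---|---|
| 1. Uniform growth | up to $k^{-1}\log^2k$ | Lengths approach $1$; directions barely move. |
| 2. Early specialization | up to order $k/\log k$ | Rare neurons reach a teacher and become long. |
| 3. Persistence | all later flow times | Most of these stay long; the loss tends to $0$. |
| 4. Local convergence | $T\to\infty$ at finite $m$ | GD converges without rebalancing. |

### 4.3 Proof overview

#### 4.3.1 Phase 1 - Uniform growth

Let $\Omega$ be the event

$$|r(0)/s-1|\le k^{-1/3},\qquad|\xi(0)|\le k^{-1/2}\log k,\qquad\|n(0)\|_4^4\le4/k.$$

Gaussian concentration and Markov's inequality with high moments give $\mathbb P(\Omega^c)\le k^{-10}$ for large $k$.

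**Theorem 3** (Phase 1). *Let $k$ be large and $t_0=k^{-1}\log^2k$. At time $t_0$, every symmetric flow has $|A|+|a|\lesssim\log^6k$ and $\lambda\lesssim1$. On $\Omega$,*

$$r=1+O(k^{-1/3}),\qquad|\xi|\lesssim k^{-1/2}\log^2k,\qquad|n-n(0)|\lesssim k^{-1}\log^2k.$$

#### 4.3.2 Phase 2 - Early specialization

**Theorem 4** (Phase 2). *There are absolute constants $c,c_0>0$ with the following property. Fix $\gamma\in(0,1/10)$, let $k$ be large, and put*

$$t_1=\frac{6\pi k}{(4+5\gamma)\log k}.$$

*Every symmetric flow has $\ell(t_1)\lesssim1$ and $N(t_1)\lesssim k^{1-\gamma}$. On an event $\mathcal G$ determined by $\omega(0)$, of probability $k^{-1-3\gamma+o(1)}$,*

$$r(t_1)\ge c\gamma k/\log k,\qquad\min_l|y(t_1)-e_l|\le k^{-c_0}.$$

**Remark:** Small coordinates approximately obey $\dot n_l=n_l^3/(12\pi)$. The time $t_1$ is chosen so that the specialized neurons carry only a small part of the total length.

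#### 4.3.3 Phase 3 - Persistence

**Theorem 5** (Phase 3). *Fix $c_1\in(0,1/200]$, let $k$ be large, and put $\vartheta=k^{-c_1}$. Suppose a symmetric flow has $\ell(t_1)\lesssim1$ and $N(t_1)\le M/4$. Suppose also that on an event $\mathcal G$ of probability $p\ge\vartheta^{1/10}/M$,*

$$r(t_1)\ge M,\qquad\min_l|y(t_1)-e_l|\le\vartheta^{10}.$$

*Then for every $t>t_1$,*

$$\ell(t)\lesssim\frac1{p(t-t_1)},\qquad N(t)\lesssim\frac1p,\qquad\mathbb P\big(r(t)\ge M/2\big)\ge\frac p2.$$

**Remark:** Symmetry makes all the $F(e_l)$ equal. Since $\dot r=-F(y)$, equation (3) becomes

$$-F(e_1)=\tfrac12\dot N+2\ell. \tag{7}$$

The left side is the growth rate of a neuron located exactly at a teacher. Such a neuron can never lose more than $N(t_1)/2$ in length, whatever the others do. It also gains $2\int\ell$, and the total length is bounded, so the loss must be integrable. The proof shows that most neurons of $\mathcal G$ stay close enough to their teachers for this reasoning to apply.

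#### 4.3.4 Phase 4 - Local convergence

**Theorem 6** (Phase 4). *Given $k$, $N_0\ge1$ and $p_0>0$, there are $\ell_0,h>0$ such that the following holds for every $m$ and every $M\ge3$. Run (2) with $\sum h_T=\infty$ and $0<h_T\le h(1+\tau_T)^{-6}$. Suppose some iterate has*

$$\ell\le\ell_0,\qquad N\le N_0,\qquad\mathbb P(r\ge M)\ge p_0.$$

*Then the iterates converge to a point with $\ell=0$, $N\le N_0+4$ and $\mathbb P(r\ge M-2)\ge p_0/2$.*

This theorem is deterministic and needs no symmetry. The following lemma connects it to the earlier phases.

**Lemma 1.** *Fix $k,s$ and $\tau,\delta>0$. Fix steps with $\sum h_T=\infty$ and $\sup h_T$ sufficiently small, and let $T$ be the first index with $\tau_T\ge\tau$. There is a symmetric flow such that, with probability tending to one as $m\to\infty$, the empirical law of the $\omega_i(T)$ is within 2-Wasserstein distance $\delta$ of the law of $\omega(\tau)$.*

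**Proof of Theorem 2.** Take $c_1=\min(c_0/10,1/200)$ and $\gamma<\min(c_1/40,\epsilon/10)$. Theorem 4 supplies the hypotheses of Theorem 5 with

$$M=c\gamma k/\log k,\qquad p=k^{-1-3\gamma+o(1)}.$$

Let $\tau\ge k$, so that $\tau\ge2t_1$. The quantities $\sqrt\ell$ and $\sqrt N$ are Lipschitz in the 2-Wasserstein distance. Hence Lemma 1 gives, with probability tending to one, an iterate with

$$\ell\lesssim1/(p\tau),\qquad N\le N_0:=C/p,\qquad\mathbb P(r\ge M/3)\ge p/3.$$

Since $pM^2=k^{1-3\gamma+o(1)}$, this proves (b). Neither $N_0$ nor $p$ depends on $\tau$. We may therefore choose $\tau$ so large that Theorem 6 applies, which proves (a). ∎

## 5 Conclusion

Under Assumptions 1 and 2, with $k$ large, sufficient width replaces weak recovery. The resulting solution has squared norm $k^{1+o(1)}$ times the minimum, because the first neurons to specialize keep the length they gain on the plateau.

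We have not estimated $k_0$ or the required width. The cases $d>k$ and $s<k^{-\log k}$ are not covered, and convergence of the iterates is proved only for decaying step sizes.

## A Structural lemmas

Assign each neuron to its nearest signed axis, breaking ties uniformly at random. Write $\pm y=e_j+\delta$ and $\theta=|\delta|$, and let $\mathbf 1_j$ indicate the index $j$.

**Lemma 2** (Concentration near the axes). *For any law and any $\vartheta\in(0,1]$,*

$$\mathbb E[r\min(\theta^2,\vartheta^2)]\lesssim\sqrt{\vartheta\ell}.$$

*In particular, $\mathbb E[r\theta^2]\lesssim\sqrt\ell$.*

*Proof.* For $\nu\ge1$, let $\bar\Delta_\nu=k^{-1}\langle\Delta_\nu,\sum_le_l^{\otimes\nu}\rangle$. By (4), $\sum_{\nu\ge1}b_\nu\bar\Delta_\nu^2\le2\ell$. Since $\|y\|_\infty=1-\theta^2/2$, every even $\nu\ge4/\vartheta^2$ satisfies

$$\bar\Delta_2-\bar\Delta_\nu\ge\mathbb E\big[r(1-\|y\|_\infty^{\nu-2})\big]\gtrsim\vartheta^{-2}\,\mathbb E[r\min(\theta^2,\vartheta^2)].$$

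Square this and sum with weights $b_\nu$, whose total over these $\nu$ is of order $\vartheta^3$. ∎

**Lemma 3** (Growth near a teacher). *For a symmetric law, $\mathbb E[r(u\cdot\delta)^2]\lesssim\sqrt{\ell/k}$. If $y$ is a unit vector and $\theta=|y-e_1|$ is below an absolute constant, then*

$$F(y)-F(e_1)\le2\theta|\nabla F(y)|+C\sqrt\ell\,\theta^2(1+\sqrt k\,\xi^2). \tag{8}$$

*Proof.* **Cluster moments.** We claim that

$$k\mathbb E[\mathbf 1_jr']=1+O(\sqrt\ell),\qquad k\mathbb E[\mathbf 1_jr'|\delta'|^2]\lesssim\sqrt\ell,\qquad|k\mathbb E[\mathbf 1_jr'\delta']|\lesssim\sqrt\ell. \tag{9}$$

The first two follow from symmetry, (6) and Lemma 2. The last vector lies in $\operatorname{span}(e_j,u)$. Its inner product with $e_j$ is $-\mathbb E[r'|\delta'|^2]/2$, and its inner product with $u$ is $\mathbb E[r'u\cdot\delta']$. Testing $\Delta_4$ against $\sum_le_l^{\otimes3}\otimes u$ gives

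$$\mathbb E\big[r'(k^{-1/2}+u\cdot\delta')(1+O(|\delta'|^2))\big]=k^{-1/2}+O(\sqrt\ell).$$

Thus $\mathbb E[r'u\cdot\delta']=O(\sqrt\ell)$, which proves (9).

Let $\Sigma=k\mathbb E[r'\delta'\delta'^\top]$. Since $\lambda=\mathbb Er'+2\sqrt k\,\mathbb E[r'u\cdot\delta']+u^\top\Sigma u$, we have $u^\top\Sigma u\lesssim\sqrt{k\ell}$. This is the first assertion. Symmetry and $\operatorname{tr}\Sigma\lesssim k\sqrt\ell$ then give

$$y^\top\Sigma y\lesssim\sqrt\ell\,(1+\sqrt k\,\xi^2). \tag{10}$$

**A convex test function.** Write $e=e_1$, and let $\mathcal R=\sqrt\ell\,\theta^2(1+\sqrt k\xi^2)$. Define

$$\Gamma(w)=\mathbb E_x\big[\,|x_1|\,\mathbf 1\{x_1(y\cdot x)<0\}\,\phi(w\cdot x)\big].$$

This function is even and convex, and

$$F(e)-e\cdot\nabla F(y)=k\mathbb E[r'\Gamma(y')]-\sum_j\Gamma(e_j).$$

Within $\operatorname{span}(e,y)$, the indicator selects a wedge of angle $O(\theta)$, on which $|x_1|$ is $O(\theta)$ times the planar radius. Hence $|\Gamma(e)|+|\nabla\Gamma(e)|\lesssim\theta^2$.

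For a unit vector $y'$, put $\rho_0=e\cdot y'$ and $\rho=y\cdot y'$. Differentiating the kernel gives

$$\Gamma(y')=\tfrac{\theta^2}2b_0+b_2\big[(\rho_0-\rho)^2-\tfrac{\theta^2}2\rho^2\big]+\Gamma_H(y'),\qquad\Gamma_H=B(\rho_0,\rho)-\tfrac{\theta^2}2J(\rho),$$

where

$$B=H(\rho_0)-H(\rho)-H'(\rho)(\rho_0-\rho)\ge0,\qquad J=\rho H'(\rho)-H(\rho).$$

By (6), $\Delta_2\succeq-C\sqrt\ell\,I$ and $y^\top\Delta_2y\lesssim\sqrt\ell(1+\sqrt k\xi^2)$. The polynomial part of $\Gamma$ therefore contributes at least $\theta^2A/2-C\mathcal R$. It remains to bound $k\mathbb E[\mathbf 1_jr'\Gamma_H(e_j+\delta')]-\Gamma_H(e_j)$ from below.

**The cluster $j=1$.** The polynomial part and its first two derivatives are $O(\theta^2)$. Convexity of $\Gamma$ thus gives

$$\Gamma_H(e+\delta')\ge\Gamma_H(e)+G_1\cdot\delta'-C\theta^2|\delta'|^2,\qquad|\Gamma_H(e)|+|G_1|\lesssim\theta^2.$$

By (9), this cluster contributes at least $-C\theta^2\sqrt\ell$.

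**The clusters $j\ne1$.** The function $B$ is smooth near the origin and vanishes there to fourth order. It is therefore at least its tangent at $(0,y_j)$ minus $Cy_j^2|\delta'|^2$. For increments smaller than $|y_j|$ this is Taylor's theorem, and for larger ones it follows from $B\ge0$. Also, $J$ is at most its tangent at $y_j$ plus $C(y\cdot\delta')^2$. Hence

$$\Gamma_H(e_j+\delta')\ge\Gamma_H(e_j)+G_j\cdot\delta'-Cy_j^2|\delta'|^2-C\theta^2(y\cdot\delta')^2,$$

with $|\Gamma_H(e_j)|+|G_j|\lesssim y_j^2$. Since $\sum_{j\ne1}y_j^2\le\theta^2$, equations (9) and (10) bound the total contribution below by $-C\mathcal R$.

**Conclusion.** We have shown $F(e)-e\cdot\nabla F(y)\ge\theta^2A/2-C\mathcal R$. Splitting $e$ along and across $y$ gives

$$(1-\tfrac{\theta^2}2)\big(F(y)-F(e)\big)\le\tfrac{\theta^2}2\big(F(e)-A\big)+\theta|\nabla F(y)|+C\mathcal R.$$

Finally, $F(e)-A=\sum_{\nu\ge1}b_\nu\bar\Delta_\nu=O(\sqrt\ell)$. ∎

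**Lemma 4** (Angular stability). *Let $\hat e$ be the normalized projection of $e_1$ onto $u^\perp$, and let $\alpha=\angle(n,\hat e)$. In a symmetric flow, while $\alpha$ and $|\xi|$ are below an absolute constant,*

$$rq^2\dot\alpha\le-\alpha\big[H'(1)(1-Q)-C(\alpha+|\xi|+k^{-1/2})\big].$$

*Here $Q=\lambda_\perp^{1/2}(Q_4^{1/4}+|\xi|\lambda^{1/4})^2$ and $Q_4=\sup_{|z|\le1}k\mathbb E[r'(z\cdot z')^4]\le\lambda_\perp$.*

*Proof.* Write $y(\alpha)=\xi u+q(\cos\alpha\,\hat e+\sin\alpha\,v)$ with a unit vector $v\perp e_1,u$. Then $rq^2\dot\alpha=-\partial_\alpha F(y(\alpha))$. Only the $H$ terms of (5) depend on $\alpha$. By symmetry in the coordinates $2,\dots,k$, both the student term and $\sum_{j\ne1}H(y_j)$ have zero derivative at $\alpha=0$.

We have $1-y_1\lesssim\alpha^2+\xi^2+1/k$, and $H'$ is $\frac12$-Hölder. Thus

$$-\partial_\alpha H(y_1)\ge\alpha\big[H'(1)-C(\alpha+|\xi|+k^{-1/2})\big].$$

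For $j\ne1$ we have $|y_j|\lesssim\alpha+k^{-1/2}$, so $|\partial_\alpha^2\sum_{j\ne1}H(y_j)|\lesssim\alpha^2+1/k$.

For the student term, put $\rho=y\cdot y'$, so that $\partial_\alpha^2\rho=-z\cdot z'$. The function $H$ is convex and $|H'(\rho)|\le H'(1)\rho^2$. The second derivative of this term is therefore at least $-H'(1)k\mathbb E[r'|z\cdot z'|\rho^2]$. Cauchy–Schwarz, followed by Minkowski's inequality for $\rho=z\cdot z'+\xi\xi'$, bounds this below by $-H'(1)Q$. Integrate from $0$. ∎

For the next lemma, set $P_4=\|z\|_4^4$ and $\mu=\mathbb E[r'\|z'\|_4^4]$, and define

$$S(\xi,z)=k\mathbb E\big[r'\big(H(\xi\xi'+z\cdot z')-H(\xi\xi')\big)\big].$$

**Lemma 5** (Student interaction). *Take a symmetric law with $\mathbb Er\le2$ and $\lambda\le\Lambda$, where $\Lambda\ge1$. For a unit vector with $|\xi|\le1/2$ and $\|z\|_\infty\le Y$,*

$$|S|+|z\cdot\nabla_zS|\lesssim\frac\Lambda k+\mu P_4,\qquad|\partial_\xi S|\lesssim\Lambda\sqrt{P_4/k},$$

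$$|(\partial_{z_l}-\partial_{z_j})S|\lesssim\frac{Y\Lambda}k+\mu Y^3+\frac{Y^2}{\sqrt k}.$$

*Proof.* Put $\tilde\rho=z\cdot z'$, and note that $1/k\lesssim P_4\le Y^2$. Averaging over permutations $\pi$ of the coordinates of $z'$ gives

$$\mathbb E_\pi\tilde\rho=0,\qquad\mathbb E_\pi\tilde\rho^2\lesssim1/k,\qquad\mathbb E_\pi\tilde\rho^4\lesssim k^{-2}+P_4\|z'\|_4^4/k. \tag{11}$$

For the last bound, group the terms by their pattern of equal indices. The all-equal pattern gives $P_4\|z'\|_4^4/k$. Each other pattern gives $O(k^{-2})$ times two sums over distinct indices. These sums are $O(1)$ by inclusion–exclusion, because $z$ and $z'$ have coordinate sum zero and norm at most one.

Expand at $\xi\xi'$ and discard the terms linear in $\tilde\rho$. The remaining integrands are $O((\xi'^2+\tilde\rho^2)\tilde\rho^2)$ for the first estimate and $O(|\xi'|(|\xi'|+|\tilde\rho|)\tilde\rho^2)$ for the second. For $|\tilde\rho|>1/4$ these bounds follow from boundedness of $H$ and $H'$. Equation (11) and Cauchy–Schwarz now prove both estimates.

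For the third, let a star denote the exchange of $z'_l$ and $z'_j$, and put $\rho=\xi\xi'+\tilde\rho$. Then $\rho-\rho^*=(z_l-z_j)(z'_l-z'_j)$, and

$$(\partial_{z_l}-\partial_{z_j})S=\tfrac k2\mathbb E\big[r'(H'(\rho)-H'(\rho^*))(z'_l-z'_j)\big].$$

The same case distinction gives

$$|H'(\rho)-H'(\rho^*)|\lesssim(\xi'^2+\tilde\rho^2+\tilde\rho^{*2})|\rho-\rho^*|+\tilde\rho^4+\tilde\rho^{*4}.$$

It therefore suffices to bound, for $i\in\{l,j\}$,

$$k\mathbb E\big[r'\big(Y(\xi'^2+\tilde\rho^2)z_i'^2+\tilde\rho^4|z_i'|\big)\big].$$

Condition on the entry placed in position $i$, center the other coordinates, and apply (11) to them. The conditional second and fourth moments of $\tilde\rho$ are $O(Y^2z_i'^2+1/k)$ and $O(Y^4z_i'^4+P_4/k)$. The resulting bound is $O(Y\Lambda/k+\mu Y^3+P_4/\sqrt k)$. ∎

## B Phase 1: proof of Theorem 3

All speeds are at most $\sqrt{L(0)}\lesssim k$. For $t\le k$, the event $\Omega^c$ therefore contributes $O(k^{-5})$ to $\mathbb Er$, $\mathbb Er^2$ and $\mathbb E|\dot\omega|$. These contributions fit within all the error terms here and in Appendix C.

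Let $\bar r(t)=1-(1-s)e^{-b_0kt}$. Then $\bar r\gtrsim s+\min(kt,1)$, so

$$\int_0^{t_0}dt/\bar r\lesssim k^{-1}\log^2k.$$

Assume up to the current time that $|r/\bar r-1|\le1/2$ and $|\xi|\le k^{-1/2}\log^3k$ on $\Omega$. We improve both bounds, so by continuity they hold until $t_0$.

These assumptions give $\lambda\lesssim\log^6k$, $\lambda_\perp\lesssim1$ and $|a|\lesssim\sqrt k\log^3k$. We also have $|H(\rho)|+|H'(\rho)|\lesssim\rho^2$. By (5), the gradient of $F(\omega)-Ar-aX$ is therefore $O(1)$ on $\Omega$.

**Lengths.** We obtain $\dot r=-A+O(\log^6k)$ and $\dot A=-b_0k(A+O(\log^6k))$. Since $A(0)=-b_0k(1-s)+O(1)$, it follows that $A=-\dot{\bar r}+O(\log^6k)$. Thus

$$|r-\bar r|\lesssim sk^{-1/3}+t\log^6k\lesssim k^{-1/3}\bar r.$$

**The direction $u$.** We have $a(0)=-\sqrt k/4$ and

$$\dot a=-\tfrac k4\big(a+A\,\mathbb E\xi+O(1)\big),\qquad r\dot\xi=-a+O(1).$$

Let $\Xi(t)$ be the supremum of $|\xi|$ over $\Omega$ and $[0,t]$. Because $b_0<1/4$, the first equation gives

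$$|a|\lesssim\sqrt k+\Xi\,k\min(kt,1)e^{-b_0kt}.$$

The second then gives

$$\Xi(t)\lesssim k^{-1/2}\log^2k+\int_0^t\Xi(t')\,ke^{-b_0kt'}dt'.$$

Grönwall's inequality yields $\Xi\lesssim k^{-1/2}\log^2k$, which closes the bootstrap.

**The final state.** At $t_0$ we have $|A|\lesssim\log^6k$ and $a=O(1)$. The bound on $n$ follows from $|\dot n|\lesssim1/r$. On $\Omega$,

$$\xi(t_0)=\xi(0)-\int_0^{t_0}a/\bar r\,dt+o(k^{-1/2}).$$

The integral is common to all neurons. It is $O(k^{-1/2})$ because $\mathbb EX=k^{-1/2}+4a/k$. Since $\mathbb E\xi(0)^2=1/k$, we conclude that $\lambda(t_0)\lesssim1$. ∎

## C Phase 2: proof of Theorem 4

Put $\zeta=\sqrt{(\log k)/k}$ and $\Lambda=(\log k)^{1/10}$, so that $t_1\asymp k\Lambda^{-10}$. Define

$$\mathcal B=\Omega\cap\big\{\|n(0)\|_\infty\le\sqrt{4+4\gamma}\,\zeta\big\},$$

$$\mathcal G=\Omega\cap\big\{\exists l:\ n_l(0)\ge\sqrt{4+6\gamma}\,\zeta,\ \max_{j\ne l}|n_j(0)|\le\sqrt3\,\zeta\big\}.$$

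Outside an event of probability $k^{-10}$, the numbers $\sqrt k\,n_j(0)$ differ by $o(1)$ from independent standard Gaussians. Hence $\mathbb P(\mathcal B^c)\le k^{-1-\gamma}$ and $\mathbb P(\mathcal G)=k^{-1-3\gamma+o(1)}$.

We bootstrap the following bounds on $[t_0,t_1]$:

$$\begin{aligned}&\text{on }\Omega:&&Z\ge1/2,\quad|\xi|\le1/2,\quad r\le k\Lambda^{-5};\\&\text{on }\mathcal B:&&|r-1|\le\Lambda^{-2},\quad P_4\le\Lambda/k;\\&\text{globally}:&&\lambda\le\Lambda.\end{aligned} \tag{12}$$

They hold at $t_0$ by Theorem 3. They imply $\mathbb Er\le2$, $\mu\lesssim k^{-\gamma}$ and $\mathbb E\xi^2+\mathbb EP_4\lesssim\Lambda/k$. Steps 1–5 strictly improve each bound in (12).

**Step 1: the fast modes.** Let $\delta_1=\sqrt{\Lambda/k}$. Averaging the velocities and using (5), (6) and Lemma 5,

$$\dot A=-b_0k\big[A+O(\delta_1|a|+|A|/k+\Lambda^2/k)\big],\qquad\dot a=-\tfrac k4\big[a+O(\delta_1(|A|+\Lambda))\big].$$

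Apply Grönwall's inequality first to $|A|+|a|$ and then to $|A|$. This gives $|a|\lesssim\Lambda\delta_1$ and $|A|\lesssim\Lambda^2/k$, up to a transient $O(e^{-k(t-t_0)/10}\log^6k)$.

Write $b_2(\lambda-\lambda_\perp)=b_+-b_-$ in positive and negative parts. The inequality $\lambda\ge k(\mathbb EX)^2/\mathbb Er$ gives $b_-\lesssim|a|/\sqrt k+(|A|+1)/k$. Therefore

$$f_0:=|A|+|\lambda_\perp-1|+b_-+\Lambda^2/k$$

is $O(\Lambda^2/k)$ plus the same transient, and $\int_{t_0}^tf_0\lesssim\Lambda^{-8}$.

**Step 2: equations of motion.** Let

$$U(\xi)=b_+\xi^2+k\mathbb E[r'H(\xi\xi')],\qquad g=(1-\xi^2)U'+\xi U.$$

The function $U$ is an even power series with nonnegative coefficients. Checking term by term on $|\xi|\le1/2$ shows that $g$ is odd and

$$b_+\le g'\lesssim\Lambda,\qquad|g|\ge\tfrac32b_+|\xi|,\qquad g=2b_+\xi+O(\Lambda|\xi|^3),\qquad0\le\xi U'-U\lesssim\xi g.$$

The rest of the high-degree potential is $\mathcal W=S-\sum_jH(y_j)$. Its homogeneous extension satisfies

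$$\partial_X(r\mathcal W)=\partial_\xi\mathcal W+\xi(\mathcal W-\xi\partial_\xi\mathcal W-z\cdot\nabla_z\mathcal W),\qquad\mathcal W=\xi\partial_X(r\mathcal W)+q\,\partial_Z(r\mathcal W).$$

For the teacher part, $\sum_jH(y_j)\asymp\sum_jJ(y_j)\asymp P_4$ and $k^{-1/2}\sum_j|H'(y_j)|\lesssim\sqrt{P_4/k}$. Put $f=f_0+\Lambda\sqrt{P_4/k}$. Lemma 5 and $\mu=o(1)$ give, on $\Omega$,

$$\dot X=-a-g(\xi)-\kappa\xi+O(f),\qquad0\le\kappa\lesssim P_4, \tag{13}$$

$$cP_4-Cf_0\le\dot Z\le C\big(P_4+f_0+\xi g(\xi)\big). \tag{14}$$

In (14) we absorbed $\Lambda\sqrt{P_4/k}$ by the AM–GM inequality.

Let $Y=\|n\|_\infty$, and let $\delta_*>0$ be a small absolute constant. Project the velocity onto the complement of $u$ and $n$. While $Y\le1-\delta_*$, Lemma 5 gives

$$Z\dot n_l=H'(qn_l)-n_l\sum_jn_jH'(qn_j)+O\Big(\frac{Y\Lambda}k+\mu Y^3+\frac{Y^2}{\sqrt k}\Big). \tag{15}$$

Here, replacing $y_j$ by $qn_j$ and dropping the average of the $H'(y_j)$ both cost $O(Y^2/\sqrt k)$.

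**Step 3: lengths.** Put $\Pi=1+\int_{t_0}^tP_4$. The lower bound in (14) gives

$$Z\ge1-o(1),\qquad Z\gtrsim\Pi,\qquad\sup_{[t_0,t]}r\lesssim Z(t).$$

By Cauchy–Schwarz, $\int_{t_0}^tf\lesssim\Lambda^{-4}\sqrt Z$.

Let bars denote averages conditional on $\mathcal B$, and set $\tilde X=X-\bar X$. Since $|\bar X|+|\bar\xi|\lesssim\delta_1$ and $\overline{g(\xi)}=2b_+\bar\xi+O(f_0)$,

$$\dot{\tilde X}=-\big(g(\xi)-2b_+\bar\xi\big)-\kappa\xi+O(f).$$

Let $\xi_0$ be a large constant times $\delta_1$. There are two cases.

- If $|\xi|\ge\xi_0$, then $\tilde X$ has the sign of $\xi$, $|\tilde X|\ge|X|/2$, and $\frac d{dt}|\tilde X|\le-|g(\xi)|/3+Cf$.
- If $|\xi|<\xi_0$, then $|\tilde X|\lesssim r\xi_0$ and $|\dot{\tilde X}|\lesssim\Lambda\xi_0+f$.

Integrate from the last time the second case held, or from $t_0$. Using $Z\le k\Lambda^{-5}$,

$$|X|+|\tilde X|\lesssim|\tilde X(t_0)|+\xi_0Z+\Lambda^{-4}\sqrt Z\lesssim\Lambda^{-2}\sqrt Z. \tag{16}$$

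In both cases,

$$\tfrac d{dt}\tilde X^2\le-c\,r\xi g(\xi)+Cr\Lambda\xi_0^2+C|\tilde X|f.$$

Hence $\int_{t_0}^t\xi g(\xi)\lesssim\Lambda^{-6}Z$. Inserting this in (14) gives, on $\Omega$,

$$\xi^2\lesssim\Lambda^{-4},\qquad r\asymp\Pi\lesssim t_1,\qquad|r-1|\lesssim\Lambda^{-4}+\int_{t_0}^tP_4. \tag{17}$$

This improves the bounds on $Z$, $\xi$ and $r$ in (12).

**Step 4: the eigenvalue $\lambda$.** Equation (16) and $\mathbb EX=k^{-1/2}+4a/k$ imply $\bar X=(1+o(1))k^{-1/2}$. Let $V=\overline{\tilde X^2}$. Since $\tilde X$ has conditional mean zero, $\overline{\tilde Xg(\xi)}$ is the conditional average of

$$\tilde X\big[g(X/r)-g(\bar X/r)\big]+\tilde X\big[g(\bar X/r)-g(\bar X)\big].$$

This average is at least $cb_+V-C\Lambda^{-1}k^{-1/2}\sqrt V$. If $kV\ge4$, then $\lambda\ge3$ and $b_+\ge b_2$, so (13) gives

$$\tfrac d{dt}\sqrt V\le-c\sqrt V+o(k^{-1/2})+Cf_0.$$

Since $kV(t_0)\lesssim1$, we get $kV\lesssim1$ throughout. With (16), this gives $\lambda\le2k(V+\bar X^2)+o(1)\lesssim1$.

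**Step 5: diffuse neurons.** Fix a large constant $\beta=\beta(\gamma)$. Suppose a neuron of $\Omega$ has had $Y\le\beta\zeta$ since $t_0$. Equation (15) gives $|\dot n_j|\lesssim_\beta\zeta^2(|n_j|+k^{-1/2})$. As $\zeta^2t_1\lesssim1$,

$$|n_j|\lesssim_\beta|n_j(0)|+k^{-1/2},\qquad P_4\lesssim_\beta1/k.$$

Then (17) gives $Z,q=1+o(1)$, and (15) becomes

$$\dot n_j=\frac{n_j^3}{12\pi}+o(\zeta^3). \tag{18}$$

In the variables $n_j/\zeta$ and $\zeta^2t$, this is a vanishing perturbation of a fixed equation on a bounded interval. Along that equation, $(n_j/\zeta)^{-2}$ decreases at rate $1/(6\pi)$. On $\mathcal B$, therefore,

$$(Y/\zeta)^{-2}\ge\frac1{4+4\gamma}-\frac1{4+5\gamma}-o(1)>2\beta^{-2}.$$

So $Y<\beta\zeta$ persists on $\mathcal B$, and $P_4\lesssim_\gamma1/k$ there. This closes (12).

It follows that $N(t_1)\lesssim1+k^{-1-\gamma}t_1^2\lesssim k^{1-\gamma}$. At $t_1$ we have $|F(y)|\lesssim1$ whenever $|\xi|\le1/2$, so (3) gives $\ell(t_1)\lesssim1$.

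**Step 6: neurons of $\mathcal G$.** Take $l=1$. By (18), $n_1$ reaches $\beta\zeta$ by time $(1+o(1))6\pi\zeta^{-2}/(4+6\gamma)$. The other coordinates are then at most $4\zeta$ in absolute value.

From then until $n_1=1-\delta_*$, equation (15) gives

$$Z\frac d{dt}\frac{n_j}{n_1}=\frac{H'(qn_j)-(n_j/n_1)H'(qn_1)}{n_1}+o(n_1^2).$$

Since $H'(\rho)/\rho^3$ increases with $|\rho|$, the bound $|n_j|\le4n_1/\beta$ is preserved. Consequently,

$$Z\dot n_1\ge\tfrac34(1-n_1^2)H'(qn_1)-o(n_1^3)\gtrsim n_1^3,\qquad P_4\le n_1^4+16n_1^2/\beta^2.$$

Using $Z\asymp\Pi$, we obtain $d\log\Pi\lesssim(n_1+\beta^{-2}/n_1)\,dn_1$. For large $\beta$ this gives $\Pi\lesssim(n_1/(\beta\zeta))^{1/2}$. This stage thus lasts at most $C\int\Pi\,n_1^{-3}dn_1\lesssim(\beta\zeta)^{-2}$. It ends at a time $t'\le t_1-c\gamma\zeta^{-2}$, with $r(t')\lesssim k^{1/4}$.

After $t'$, apply Lemma 4. By (11), $Q_4\lesssim1/k+\mu$, so $Q=o(1)$. For small $\delta_*$ we get

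$$\dot\alpha\le-c\alpha/r,\qquad r\lesssim k^{1/4}+t-t'.$$

Thus $\alpha(t_1)\le k^{-c'}$ for an absolute $c'>0$. On this last interval $P_4\gtrsim1$, so $r(t_1)\gtrsim\gamma\zeta^{-2}$ by (17). Finally, $|y-e_1|\lesssim\alpha+|\xi|+k^{-1/2}$, and $\xi^2\lesssim1/r$ by (16). ∎

## D Phase 3: proof of Theorem 5

For a neuron of $\mathcal G$, measure $\theta$ and $\alpha$ from its own teacher. With the constant from (8), define

$$\mathcal E(t)=\int_{t_1}^t\Big[2\theta|\dot\omega|+C\sqrt\ell\,\theta^2(1+\sqrt k\,\xi^2)\Big]dt',\qquad I(t)=\int_{t_1}^t\ell\,dt'.$$

*Discard* the neuron at the first time that $\theta=\vartheta$ or $\mathcal E=M/4$. This is only bookkeeping and does not change the flow. Let $\mathcal G_t$ be the event that it has not been discarded by time $t$, and let $t_*=\inf\{t:\mathbb P(\mathcal G_t)<p/2\}$.

We show that the probability of being discarded by any finite time $t\le t_*$ is $o(p)$. Right-continuity of $\mathbb P(\mathcal G_t)$ then forces $t_*=\infty$. All integrals below stop at $t_*$, and those for an individual neuron also stop when it is discarded.

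**Step 1: lengths.** Equations (7) and (8) give, on $\mathcal G_t$,

$$r(t)\ge M+\tfrac12\big(N(t)-N(t_1)\big)+2I(t)-\mathcal E(t)\ge\tfrac M2+\tfrac12N(t)+2I(t).$$

By (6), $\mathbb Er\le2$. Hence $N+I\lesssim1/p$ and $pM\le2$. Since $r\ge M/2$ on $\mathcal G_t$, Lemmas 2 and 3 and equation (6) give

$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\theta^2(1+\sqrt k\,\xi^2)\big]\lesssim\frac{\sqrt{\vartheta\ell}}M,\qquad\mathbb E[\mathbf 1_{\mathcal G_t}\xi^2]\lesssim\frac{k^{-1/2}}M. \tag{19}$$

For the first bound we used $\theta\le\vartheta$ and $\sqrt k\xi^2\lesssim1+\sqrt k(u\cdot\delta)^2$.

**Step 2: a gradient lower bound.** In (3), $\mathbb E[rF(y)]\le\sqrt{ND}$. To bound $-F(e_1)$, average (8) over $\mathcal G_t$ and use $|F(y)|\le|\dot\omega|$. This gives

$$2\ell\lesssim\sqrt{D/p}+\frac{\sqrt\vartheta}{pM}\,\ell.$$

The last coefficient is $o(1)$, so $-\dot\ell=D\gtrsim p\ell^2$. Therefore, for $t'\ge t_1$,

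$$\ell(t)\lesssim\frac1{p(t-t_1)},\qquad\int_{t'}^{t}\ell^{1/4}\sqrt D\lesssim p^{-1/2}\int_{t'}^t\ell^{-3/4}D\lesssim p^{-1/2}\ell(t')^{1/4}. \tag{20}$$

**Step 3: few neurons accumulate a large error.** By (19), (20) and Cauchy–Schwarz,

$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E]\lesssim\frac{\vartheta^{1/4}}{\sqrt{pM}}+\frac{\sqrt\vartheta}{pM}=o(pM).$$

Markov's inequality shows that $\mathcal E$ reaches $M/4$ with probability $o(p)$.

**Step 4: few neurons leave early.** Put $t_2=t_1+\vartheta^{-8}/p$, so that $(t_2-t_1)/M\le\vartheta^{-8.1}$. By (6), $\lambda\lesssim\sqrt k$ and $\lambda_\perp\le1+Ck^{-1/2}$. Lemma 4 then gives

$$\dot\alpha\le\frac CM(\alpha^2+\psi),\qquad\psi=k^{-1/2}+k^{1/8}|\xi|+k^{1/4}\xi^2.$$

By (19) and $k^{-1/8}\le\vartheta^{25}$,

$$\frac1M\int_{t_1}^{t_2}\mathbb E[\mathbf 1_{\mathcal G_t}\psi]\,dt\lesssim p\,k^{-1/8}\vartheta^{-8.2}=o(p\vartheta^{10}).$$

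Outside probability $o(p)$, the forcing $M^{-1}\int\psi$ is thus at most $\vartheta^{10}$. Initially $\alpha\lesssim\vartheta^{10}$, and $\vartheta^{10}(t_2-t_1)/M=o(1)$. So $\alpha\lesssim\vartheta^{10}$ persists until $t_2$.

Next, $|\frac d{dt}\xi^2|\lesssim|\xi||\dot\omega|/M$. By (19) and $\int D\lesssim1$, the expected total variation of $\xi^2$ on $[t_1,t_2]$, restricted to $\mathcal G$, is at most

$$\frac CM\,k^{-1/4}\sqrt{\frac{t_2-t_1}M}=o(p\vartheta^2).$$

Hence, outside probability $o(p)$, we have $\theta\le\vartheta/2$ on this whole interval.

**Step 5: few neurons leave late.** If $t_2<t_*$, then $\ell(t_2)\lesssim\vartheta^8$ by (20). Also $|\frac d{dt}\theta^2|\lesssim\theta|\dot\omega|/M$. By (19) and (20), the expected total variation of $\theta^2$ after $t_2$, restricted to $\mathcal G$, is at most

$$CM^{-3/2}\vartheta^{1/4}p^{-1/2}\ell(t_2)^{1/4}\lesssim p\vartheta^2\,\frac{\vartheta^{1/4}}{(pM)^{3/2}}=o(p\vartheta^2).$$

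So $\theta$ rises from $\vartheta/2$ to $\vartheta$ with probability $o(p)$. This proves $t_*=\infty$, and Steps 1 and 2 give the theorem. ∎

## E Phase 4: proof of Theorem 6

In this appendix, constants may depend on $k$ and $N_0$, but not on $m$. We choose a small scalar $\delta$, then a small $\vartheta$, and finally $\ell_0$ and $h$. Let $T_0$ be the iterate in the hypothesis.

**Step 1: geometry at small loss.** Write $\hat y=\pm y$ for the sign choice of Appendix A. Contracting $\Delta_4$ with $e_j^{\otimes3}$ and using Lemma 2 gives

$$k\mathbb E[\mathbf 1_jr\hat y]=e_j+O(\sqrt\ell).$$

Sum over $j$ and compare with $\Delta_1=O(\sqrt\ell)$. If $\mathbf 1_-$ indicates the neurons assigned to negative axes, this gives $\mathbb E[\mathbf 1_-r\hat y]=O(\sqrt\ell)$. Since $\sqrt k\,u\cdot\hat y\ge\frac12-\frac k2\theta^2$, we conclude that $\mathbb E[\mathbf 1_-r]\lesssim\sqrt\ell$.

From now on, $\theta$ denotes the distance to the nearest *teacher*. We have shown that $\mathbb E[r\theta^2]\lesssim\sqrt\ell$, and that the neurons assigned to $+e_l$ contribute $e_l+O(\sqrt\ell)$ to $k\mathbb E\omega$.

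For these neurons use $\phi(\omega\cdot x)\ge\mathbf 1\{x_l>0\}\,\omega\cdot x$, and for the others use $\phi\ge0$. This gives $R(x)\ge-C\sqrt\ell\,|x|$. For unit vectors $y,y'$, integrate this bound against $|y'\cdot x|\,\mathbf 1\{(y\cdot x)(y'\cdot x)<0\}$. We obtain $F(y')-y'\cdot\nabla F(y)\ge-C\sqrt\ell\,|y-y'|^2$, and so

$$F(y)-F(y')\le|y-y'|\,|\nabla F(y)|+C\sqrt\ell\,|y-y'|^2. \tag{21}$$

Let $\chi_l(y)\in[0,1]$ be a Lipschitz cutoff equal to $1$ for $|y-e_l|\le\vartheta/4$ and to $0$ for $|y-e_l|\ge\vartheta/2$. Then $m_l:=k\mathbb E[\chi_lr]=1+O_\vartheta(\sqrt\ell)$. Average (21), with $y'=e_l$, against the weights $k\chi_lr/m_l$. Substituting into (3) and using Lemma 2,

$$2\ell\le\mathbb E\Big[r\Big(\Big|1-\sum_l\frac{\chi_l}{m_l}\Big|+2\theta\Big)|\nabla F|\Big]+C\sqrt\vartheta\,\ell.$$

For small $\vartheta$, this yields

$$\ell\lesssim_\vartheta\mathbb E\big[r(\theta+\sqrt\ell)\,|\nabla F|\big]. \tag{22}$$

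**Step 2: descent despite small neurons.** Put $\varrho_T=\sqrt h\,(1+\tau_T)^{-3}$, so that $h_T\le\varrho_T^2$. Let $\ell^\varrho$ be the loss after each length $r$ is replaced by $\sqrt{r^2+\varrho^2}-\varrho$.

This map moves each neuron by at most $\varrho$, and its Jacobian is $O(1/\varrho)$-Lipschitz. The Jacobian lies between $0$ and $I$, and is at least $(\sqrt2-1)I$ where $r\ge\varrho$. Likewise, the function $(\sqrt{r^2+\varrho^2}-\varrho)F(y)$ has an $O(1/\varrho)$-Lipschitz gradient. The replacement changes $\nabla F$ by $O(\varrho)$. While $\ell\le1$, Taylor's theorem therefore gives

$$\ell^{\varrho_T}(T+1)-\ell^{\varrho_T}(T)\le-ch_T\,\mathbb E[\mathbf 1_{r\ge\varrho_T}|\nabla F|^2]+Ch_T\varrho_T+Ch_T^2/\varrho_T.$$

Changing $\varrho_T$ to $\varrho_{T+1}$ costs another $O(h_T\varrho_T)$. For a large constant $C_1$, define

$$\tilde\ell_T=\ell^{\varrho_T}(T)+C_1\sqrt h\,(1+\tau_T)^{-2},\qquad\tilde D_T=\mathbb E[\mathbf 1_{r\ge\varrho_T}|\nabla F|^2]+\varrho_T.$$

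Then

$$\ell_T\le\tilde\ell_T\lesssim\ell_T+\varrho_T^{2/3},\qquad\tilde\ell_T-\tilde\ell_{T+1}\gtrsim h_T\tilde D_T. \tag{23}$$

By induction, the loss stays below $\ell_1:=C(\ell_0+h^{1/3})$.

As long as $N\le N_0+5$, equation (22) gives $\tilde\ell\lesssim_\vartheta\sqrt{\tilde D}$. Concavity of the fourth root and (23) then give

$$\sum_{T\ge T_0}h_T\,\ell_T^{1/4}\sqrt{\tilde D_T}\lesssim_\vartheta\ell_1^{1/4}. \tag{24}$$

**Step 3: neurons near one teacher change length together.** We work up to the first iterate at which $N>N_0+4$ or $I:=\sum_{T_0\le T'<T}h_{T'}\ell_{T'}>N_0+1$. Steps are small, so $N\le N_0+5$ and $I\le N_0+2$ still hold there.

Let $\mathcal N_l=\{r\ge\delta,\ |y-e_l|\le\vartheta\}$. Since $m_l$ is close to $1$, Cauchy–Schwarz gives $\mathbb P(\mathcal N_l)\gtrsim1$. Define the common change in length by

$$\Psi_l(T_0)=0,\qquad d_T:=\Psi_l(T+1)-\Psi_l(T)=-h_T\,\mathbb E[F(y)\mid\mathcal N_l].$$

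Lemma 2 gives $\mathbb E[\mathbf 1_{\mathcal N_l}\theta^2]\lesssim_\delta\sqrt{\vartheta\ell}$. Apply (21) to pairs of neurons in $\mathcal N_l$, in both orders, and also with $y'=e_l$. Both

$$\mathbb E\Big[\mathbf 1_{\mathcal N_l}\big|F(y)-\mathbb E[F\mid\mathcal N_l]\big|\Big]\qquad\text{and}\qquad\mathbb E[F\mid\mathcal N_l]-F(e_l) \tag{25}$$

are then at most $C_\delta(\ell^{1/4}\sqrt{\tilde D}+\sqrt\vartheta\,\ell)$.

Let $\psi\ge0$ be 1-Lipschitz and vanish on $(-\infty,2\delta]$. We claim that

$$\big|\mathbb E[\chi_l(y_{T+1})\psi(r_{T+1}-d_T)]-\mathbb E[\chi_l(y_T)\psi(r_T)]\big|\le\varepsilon_T, \tag{26}$$

where

$$\varepsilon_T=h_T\Big(C_{\delta,\vartheta}\,\ell_T^{1/4}\sqrt{\tilde D_T}+C_\delta\sqrt\vartheta\,\ell_T+C_\delta h_T\Big).$$

For small $h$, only neurons of $\mathcal N_l$ contribute. Their lengths change by $-h_TF(y)+O_\delta(h_T^2)$, so (25) controls the change in $\psi$. The cutoff changes by $O(h_T|\nabla F|/(r\vartheta))$, and only where $\theta\ge\vartheta/5$. Such neurons of $\mathcal N_l$ have probability $O_{\delta,\vartheta}(\sqrt\ell)$. Since $\psi(r)\le r$, Cauchy–Schwarz proves (26).

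By (24),

$$\varepsilon_*:=\sum\varepsilon_T\le C_{\delta,\vartheta}\ell_1^{1/4}+C_\delta(\sqrt\vartheta+h).$$

Our order of choices makes this arbitrarily small.

**Step 4: the common change is bounded.** We use Skorokhod's reflection. Fix $l$, and set

$$V_T=\Psi_l(T)-\min_{T_0\le T'\le T}\Psi_l(T'),\qquad\mathcal M_T=k\mathbb E\big[\chi_l\,(r-2\delta-V_T)_+\big].$$

Also put $P_T=k\mathbb E[\chi_l\mathbf 1_{r>2\delta+V_T}]$. Apply (26) with $\psi(r)=(r-2\delta-V_T)_+$.

- If the running minimum is unchanged, then $|\mathcal M_{T+1}-\mathcal M_T|\le k\varepsilon_T$.
- If it drops by $\kappa>0$, then $V_{T+1}=0$ and $\mathcal M_{T+1}\le\mathcal M_T+k\varepsilon_T-\kappa P_{T+1}$.

Whenever $V_T=0$, we have $\mathcal M_T\ge m_l-2k\delta$. At all times, $\mathcal M_T+V_TP_T\le m_l$. Hence

$$|\mathcal M_T-1|\le\varepsilon':=2k\delta+C_\vartheta\sqrt{\ell_1}+k\varepsilon_*.$$

Cauchy–Schwarz gives $P_T\ge\mathcal M_T^2/(kN)\gtrsim1$. Both $V_T$ and the total drop of the running minimum are therefore $O(\varepsilon')$. We may thus arrange that $|\Psi_l|\le1$ for every $l$.

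By (2), (3) and (25),

$$\tfrac12N_T+2I\le\tfrac12N_0+\frac1k\sum_l\Psi_l(T)+C\varepsilon_*\le\tfrac12N_0+2.$$

So the stopping iterate of Step 3 never occurs.

Now apply (26) with $\psi(r)=\min\{1,(r-\Psi_l(T)-M+1)_+\}$, and sum over $l$ and $T$. At $T_0$ the sum of the expectations is at least $p_0-C_\vartheta\sqrt{\ell_0}$. Therefore $\mathbb P(r\ge M-2)\ge p_0/2$ at every later iterate.

**Step 5: convergence.** We have $\tilde\ell^2\lesssim_\vartheta\tilde D$, $\sum h_T\tilde D_T<\infty$ and $\sum h_T=\infty$. Since $\tilde\ell_T$ decreases, it tends to $0$.

Constants may now depend on $m$. Every neuron has $r\le2m$, so (22) improves to the Łojasiewicz inequality $\tilde\ell^{3/4}\lesssim_{m,\vartheta}\sqrt{\tilde D}$. With (23), this gives $\sum h_T\sqrt{\tilde D_T}<\infty$.

Each neuron thus travels a finite distance during the steps at which $r\ge\varrho_T$. If $r<\varrho_T$ only finitely often, it converges. Otherwise it converges to $0$, because $\varrho_T$ and $h_T$ tend to $0$. The bounds of Step 4 pass to the limit. ∎

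## F From the flow to gradient descent: proof of Lemma 1

**Infinite width at fixed steps.** Run (2) on the Gaussian law itself. Symmetry is preserved.

Absolute continuity is also preserved. The update is locally Lipschitz away from $0$, with Jacobian $I-(h_T/r)\nabla^2F(y)$. For almost every $y$, its determinant is a nonzero polynomial in $1/r$. By the area formula, preimages of null sets are null. In particular, no iterate has an atom at $0$.

Couple the $m$ neurons to independent copies of this process through their initial values. We show by induction on $T$ that their mean squared distance tends to $0$ in probability. If this holds at step $T$, the law of large numbers gives convergence of the residuals in $L^2$, and hence uniform convergence of the fields $\nabla F$. The limiting field is bounded and continuous away from $0$, so the claim holds at step $T+1$.

**Vanishing steps.** Take any sequence of schedules with $\sup h_T\to0$, and interpolate the infinite-width iterates linearly in $\tau_T$. Speeds are $O(k(1+\mathbb Er))$, so Grönwall's inequality bounds them uniformly on bounded intervals. The path laws are therefore tight, with uniformly integrable second moments.

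Along a subsequence, we can couple the paths so that they converge locally uniformly almost surely. The fields then converge uniformly on bounded time intervals. The limiting path satisfies $\dot\omega=-\nabla F_t(\omega)$ wherever $\omega\ne0$. On its zero set, its derivative vanishes almost everywhere, as for any Lipschitz path. It is thus a symmetric flow.

Every such sequence of schedules therefore has a subsequence along which the law at the first index with $\tau_T\ge\tau$ converges, in 2-Wasserstein distance, to the time-$\tau$ law of a symmetric flow. Together with the first part, this proves the lemma. ∎
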